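# Gradient Descent with Large and Adaptive Stepsizes Can Need $\gamma^{-1-1/\alpha}$ Burn-in Steps for Its Last Iterate on Leaky ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient descent (GD) with risk-adaptive stepsizes under the exponential loss, on $n$ linearly separable samples with margin $\gamma$. The model is a two-layer leaky ReLU network with slope $\alpha\in(0,1)$, fixed output signs and zero initialization. Zhang, Wu and Bartlett (2025) showed that after $O(\gamma^{-2})$ burn-in steps, the *best* iterate has risk $\exp(-\Omega(\gamma^2\eta t))$, however large the base stepsize $\eta$ is. We determine how far this extends to the *last* iterate. For $\eta\ge\ln n$, the last iterate has risk $\exp(-\Omega(\gamma^{1+1/\alpha}\eta t))$ after $O(\gamma^{-1-1/\alpha})$ steps. For balanced output signs, small $\gamma$ and large $\eta$, we construct datasets showing that both the rate and the burn-in are tight. The slope therefore enters the exponent of the margin. In contrast, for $\eta\ge\ln n$ the *averaged* weights keep the $\gamma^2$ rate and the $O(\gamma^{-2})$ burn-in, despite nonconvexity. All hidden constants depend only on $\alpha$. The lower bound also holds for the logistic loss and for smooth leaky activations.

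## 1. Introduction

We consider *gradient descent* (GD) with stepsizes that depend on the current risk:

$$
\mathbf w_0=\mathbf 0,\qquad \mathbf w_{t+1}:=\mathbf w_t-\eta_t\nabla\mathcal L(\mathbf w_t),\qquad t\ge0. \tag{GD}
$$

On separable data, it is natural to divide a base stepsize $\eta$ by the risk (Nacson et al., 2019; Ji & Telgarsky, 2021). Zhang et al. (2025a) found that $\eta$ may be arbitrarily large. After a burn-in period determined by the margin, the risk can then be made arbitrarily small by increasing $\eta$.

The risk is not monotone in this regime, so the choice of output matters. Zhang et al. use the averaged iterate for linear models. For two-layer networks they bound only the best iterate, and they note that nonconvexity prevents their argument from covering the average. Their theorem does not say when the network currently held by GD is guaranteed to fit the data. In convex Lipschitz optimization, passing from the average to the last iterate costs a logarithmic factor (Shamir & Zhang, 2013; Harvey et al., 2019). We show that for leaky ReLU networks it costs a power of the margin, and we find that power.

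**Our results.** The network and the risk are

$$
f(\mathbf w;\mathbf x):=\frac1m\sum_{j=1}^m\tau_j\,\sigma\big(\mathbf x^\top\mathbf w^{(j)}\big),\qquad 
\mathcal L(\mathbf w):=\frac1n\sum_{i=1}^n\ell\big(y_if(\mathbf w;\mathbf x_i)\big), \tag{1}
$$

where the signs $\tau_j\in\{\pm1\}$ are fixed. The network is *balanced* if $\sum_j\tau_j=0$. Unless stated otherwise, $\ell(z)=e^{-z}$ and $\sigma(z)=\max\{z,\alpha z\}$, with $\alpha\in(0,1)$ and the convention $\sigma'(0)=1$. The stepsizes are

$$
\eta_t:=m\eta\cdot(-\ell^{-1})'\big(\mathcal L(\mathbf w_t)\big), \tag{2}
$$

which equals $m\eta/\mathcal L(\mathbf w_t)$ for the exponential loss. The factor $m$ only rescales $\eta$, and it is the normalization used in the network proof of Zhang et al. (2025a).

**Assumption 1.1** (Linear separability). For every $i$, $\|\mathbf x_i\|\le1$ and $y_i\in\{\pm1\}$. Some unit vector $\mathbf w^*$ satisfies $y_i\mathbf x_i^\top\mathbf w^*\ge\gamma>0$ for every $i$.

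Throughout, we write

$$
p:=1+1/\alpha>2 .
$$

**Last and averaged iterates.** For $\eta\ge\ln n$, the last iterate has risk $\exp(-\Omega(\gamma^p\eta t))$ after $O(\gamma^{-p})$ steps. The averaged weights have risk $\exp(-\Omega(\gamma^2\eta t))$ after $O(\gamma^{-2})$ steps. For smaller $\eta$, the same rates hold with burn-in times multiplied by $(\ln n)/\eta$.

**Lower bounds.** Our main result is that the exponent $p$ cannot be improved, in either the rate or the burn-in. For balanced networks and small $\gamma$, we construct a dataset with the following behavior as $\eta\to\infty$. The risk tends to zero at each of the first $\Theta(\gamma^{-p})$ steps, and at the next step it tends to infinity. The exponent is $3$ for $\alpha=1/2$ and $101$ for $\alpha=0.01$. The dimension and sample size of the dataset may grow with $1/\gamma$.

**Other losses and activations.** The lower bound also holds for the logistic loss and for smooth activations with limiting slopes $\alpha$ and $1$.

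**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $x^+:=\max\{x,0\}$, $x^-:=\max\{-x,0\}$ and $\overline{\mathbf w}_t:=\frac1t\sum_{k<t}\mathbf w_k$. The constants $c,C$, and those hidden by $O,\Omega,\Theta$, depend only on $\alpha$.

## 2. Two-Layer Networks

**Prior analysis.** The following guarantee is our starting point. Our proofs do not use it.

**Proposition 2.1** (Zhang et al., 2025a, Theorem 4.1, exponential loss). *Consider* (GD) *with stepsizes* (2) *for the risk* (1), *under Assumption 1.1. For every $\eta>0$ and $t\ge\sqrt2/(\alpha\gamma^2)$,*

$$
\min_{k<t}\mathcal L(\mathbf w_k)\le\exp(-\alpha^2\gamma^2\eta t/8).
$$

**Rates for the last and averaged iterates.** Let $\Lambda:=\max\{1,(\ln n)/\eta\}$, so that $\Lambda=1$ when $\eta\ge\ln n$. The next two theorems allow any width and any signs $\tau_j$.

**Theorem 2.2** (The last iterate). *In the setting of Proposition 2.1, for every $\eta>0$,*

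$$
\mathcal L(\mathbf w_t)\le\exp\big(-\alpha^2(\gamma/4)^p\,\eta t\big)\qquad\text{for all } t\ge\frac{2\Lambda}{\alpha^3(1-\alpha)}\Big(\frac4\gamma\Big)^p .
$$

**Theorem 2.3** (The averaged weights). *In the same setting, for every $\eta>0$,*

$$
\mathcal L(\overline{\mathbf w}_t)\le\exp\big(-\alpha^4\gamma^2\eta t/4\big)\qquad\text{for all } t\ge\frac{14\Lambda}{\alpha^7\gamma^2}.
$$

Both proofs track a linear predictor associated with the network. Define

$$
\mathbf z_i:=y_i\mathbf x_i,\qquad \mathbf s_t:=\frac1{m\eta}\sum_j\tau_j\mathbf w_t^{(j)},\qquad M_t:=\min_i\langle\mathbf z_i,\mathbf s_t\rangle,\qquad \epsilon:=\Lambda/\alpha^2 .
$$

This predictor behaves like a Perceptron that finds the worst sample only up to a factor $1/\alpha$.

**Lemma 2.4.** *Under Assumption 1.1, the following hold.*

A. *For each $i$ and $t$, $y_if(\mathbf w_t;\mathbf x_i)=\eta\theta\langle\mathbf z_i,\mathbf s_t\rangle$ for some $\theta\in[\alpha,1]$. The same is true of $\overline{\mathbf w}_t$ and $\frac1t\sum_{k<t}\mathbf s_k$.*

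B. *We have $\mathbf s_{t+1}=\mathbf s_t+c_t\mathbf g_t$, where $c_t\in[\alpha,1]$, $\mathbf g_t\in\operatorname{conv}\{\mathbf z_1,\dots,\mathbf z_n\}$ and*

$$
\langle\mathbf g_t,\mathbf s_t\rangle\le M_t^+/\alpha-\alpha M_t^-+\epsilon .
$$

Lemma 2.4 and Theorem 2.3 are proved in Appendix A. We now prove Theorem 2.2. The proof adapts the weighted summation that Zamani & Glineur (2023) introduced for the convex subgradient method. Here the weights absorb the factor $1/\alpha$ and depend on the signs of the $M_t$.

*Proof of Theorem 2.2.* Fix a time $T$ above the stated threshold and let $B:=\alpha(\gamma/4)^pT$. Then

$$
B\ge\frac{2\Lambda}{\alpha^2(1-\alpha)}. \tag{3}
$$

By Lemma 2.4A, it suffices to prove $M_T\ge B$.

*Weights.* Let $\chi_t:=1/\alpha$ if $M_t\ge0$ and $\chi_t:=0$ otherwise. Thus $\langle\mathbf g_t,\mathbf s_t\rangle\le\chi_tM_t+\epsilon$. Redefine $\mathbf g_T$ to be a sample $\mathbf z_i$ that attains $M_T$. Set $u_T=U_T:=2B$ and $v_T=v_{T-1}:=1$. For $t=T-1,\dots,0$, set

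$$
u_t:=c_tv_t,\qquad U_t:=U_{t+1}+u_t,\qquad v_{t-1}:=v_t\Big(1-\frac{\chi_tu_t}{U_t}\Big).
$$

Since $U_t\ge2/\alpha$, we have $0<v_{-1}\le v_0\le\dots\le v_T=1$, and $u_t\le v_t$ for $t<T$. Summation by parts, with $\mathbf s_0=\mathbf 0$, gives

$$
\sum_{j<t}u_j\mathbf g_j=v_t\mathbf s_t-\sum_{j=0}^t(v_j-v_{j-1})\mathbf s_j .
$$

We have $\langle\mathbf g_t,\mathbf w^*\rangle\ge\gamma$ and $\langle\mathbf g_t,\mathbf s_j\rangle\ge M_j$. Therefore

$$
\frac{\gamma^2U_0^2}2\le\frac12\Big\|\sum_{t=0}^Tu_t\mathbf g_t\Big\|^2\le\sum_{t=0}^T\Big[\frac{u_t^2}2+u_tv_t\langle\mathbf g_t,\mathbf s_t\rangle-(v_t-v_{t-1})U_tM_t\Big].
$$

For $t<T$, the identity $(v_t-v_{t-1})U_t=\chi_tu_tv_t$ cancels $M_t$. This leaves

$$
\frac{\gamma^2U_0^2}2\le2BM_T+2B^2+\Big(\epsilon+\frac12\Big)\sum_{t<T}u_tv_t. \tag{4}
$$

*Size of the weights.* Let $V_t:=v_{t-1}^\alpha(U_t-1/\alpha)$. For $t<T$, Bernoulli's inequality and $u_t\le1$ give

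$$
\Big(\frac{U_t-1/\alpha}{U_{t+1}-1/\alpha}\Big)^{1/\alpha}\ge1+\frac{u_t}{\alpha U_{t+1}-1}\ge1+\frac{u_t}{\alpha U_t-u_t}\ge\frac{v_t}{v_{t-1}}.
$$

So $V_t$ is nonincreasing, and $V:=V_0\ge V_T\ge B$. Since $U_{t+1}-1/\alpha\ge U_t/3$, we get $v_t\le\min\{1,(3V/U_t)^{1/\alpha}\}$. Hence

$$
\sum_{t<T}u_tv_t\le\int_0^\infty\min\{1,(3V/x)^{1/\alpha}\}\,dx=\frac{3V}{1-\alpha}.
$$

By (3), the last term of (4) is at most $4BV$.

On the other hand, $U_0\ge\alpha Tv_{-1}\ge\alpha T(V/U_0)^{1/\alpha}$, which rearranges to $(\gamma U_0)^p\ge4^pBV^{p-1}$. As $p>2$ and $V\ge B$, this implies $\gamma^2U_0^2\ge16BV$. Now (4) gives

$$
8BV\le2BM_T+2B^2+4BV,
$$

and so $M_T\ge2V-B\ge B$. □

## 3. Lower Bounds

The proof above allows the factor $1/\alpha$ to be exploited at every step. The next theorem shows that GD on a fixed dataset can be as slow as that proof permits.

**Theorem 3.1** (A lower bound for the last iterate). *Consider* (GD) *with stepsizes* (2) *for a balanced network* (1). *There are $c,C,\gamma_0>0$, depending only on $\alpha$, with the following property. For every $\gamma\in(0,\gamma_0]$ and every integer $T\ge\gamma^{-2}$, there are a dataset satisfying Assumption 1.1 and a time $t\in[T,CT]$ such that:*

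A. *$\lim_{\eta\to\infty}\mathcal L(\mathbf w_k)=0$ for every $1\le k<t$.*

B. *$\mathcal L(\mathbf w_t)\ge\exp(-C\gamma^p\eta t)$ for all sufficiently large $\eta$.*

C. *If $T\le c\gamma^{-p}$, then $\mathbf w_t$ misclassifies a sample for all sufficiently large $\eta$, and $\lim_{\eta\to\infty}\mathcal L(\mathbf w_t)=\infty$.*

The dataset does not depend on $\eta$. Part B applies to arbitrarily large $T$, so running longer does not restore the $\gamma^2$ rate in the worst case.

Part C determines the burn-in. Let $t_{\rm last}(\alpha,\gamma)$ be the least $t_0$ such that $\lim_{\eta\to\infty}\mathcal L(\mathbf w_t)=0$ for every $t\ge t_0$ and every dataset satisfying Assumption 1.1.

**Corollary 3.2** (The burn-in time). *For balanced networks and each fixed $\alpha\in(0,1)$,*

$$
t_{\rm last}(\alpha,\gamma)=\Theta\big(\gamma^{-1-1/\alpha}\big)\qquad\text{as }\gamma\to0 .
$$

*Proof.* The upper bound is Theorem 2.2, since $\Lambda=1$ for large $\eta$. For the lower bound, apply Theorem 3.1C with $T=\lfloor c\gamma^{-p}\rfloor$. This exceeds $\gamma^{-2}$ for small $\gamma$. □

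We outline the construction here. The complete proof is in Appendix B.

*Proof sketch of Theorem 3.1.* Each sample has a signal part and two nuisance features that carry no information about its label. The nuisance features act as a gate, which multiplies the sample's linear margin by a factor in $[\alpha,1]$. For large $\eta$, GD updates on the sample with the smallest gated margin.

After $T$ warm-up steps, the smallest margin divided by $\eta$ is $M=\Theta(\gamma^2T)$. From then on, most updates use *driver* samples whose gate is $\alpha$. Their linear margins are about $M/\alpha$. Occasional *clock* samples move the nuisance weights, and each such move lowers the gate of the next driver to $\alpha$.

We track $M$ through a signal vector of squared norm $P$, which acquires a new negative coordinate in each round. If the driver updates of a round have total weight $N$, then $M$ falls by about $NP$. Meanwhile $P$ grows by at most about $2NP^2/(\kappa M)$, where $\kappa=1/\alpha-1$. Thus $MP^{\kappa/2}$ grows by at most a constant factor overall. The construction can continue while $P$ rises from $\gamma^2$ to a constant, and by then $M=O(\gamma^{2+\kappa}T)=O(\gamma^pT)$. If $M$ is a small constant, one further update makes a margin negative. □

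## 4. Other Losses and Activations

The construction keeps all margins positive from the first step until the final one. It also keeps the relevant preactivations away from zero. Apart from the first step, only the tails of $\ell$ and $\sigma$ therefore matter.

**Assumption 4.1** (Activation conditions). Either $\sigma$ is the leaky ReLU with slope $\alpha$, or $\sigma$ is continuously differentiable with $\sigma'(0)\in(0,1]$, $\sigma'(z)\to1$ as $z\to\infty$, and $\sigma'(z)\to\alpha$ as $z\to-\infty$.

Examples are $\alpha z+(1-\alpha)\sigma_*(z)$, where $\sigma_*$ is Softplus, GeLU or SiLU.

**Theorem 4.2** (A general lower bound). *Theorem 3.1 holds for every activation satisfying Assumption 4.1, under both the exponential loss and the logistic loss $\ell(z)=\ln(1+e^{-z})$.*

Appendix B proves this version directly.

## 5. Related Works

**Large and adaptive stepsizes.** The closest works are Zhang et al. (2025a) and its extension (Zhang et al., 2025b). Taheri & Thrampoulidis (2023) proved linear convergence of normalized GD for two-layer networks with smooth leaky activations and small base stepsizes.

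Large constant stepsizes were analyzed by Wu et al. (2024) for linear models and by Cai et al. (2024) for networks. Crawshaw & Liu (2026) and Wen et al. (2026) proved lower bounds on the time that constant-stepsize GD needs to stabilize in linear logistic regression. Our passage to the limit $\eta\to\infty$ follows the idea of Tyurin (2024), who identified the constant-stepsize limit as a batch Perceptron.

**Leaky ReLU networks.** Brutzkus et al. (2018) applied Perceptron arguments to these networks. Lemma 2.4A is a quantitative form of a known fact: a leaky ReLU network with one positive and one negative cluster of neurons has a linear decision boundary (Sarussi et al., 2021).

**Last iterates.** For convex Lipschitz problems with standard stepsizes, Shamir & Zhang (2013) bounded the cost of using the last iterate by a logarithmic factor. Harvey et al. (2019) showed that this factor is necessary. Zamani & Glineur (2023) gave exact rates, and Kornowski & Shamir (2026) studied anytime schedules.

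We borrow from Harvey et al. the device of opening a new coordinate in each round, on which later samples are negative. The gates, the clock and the recursion that produces the exponent $1+1/\alpha$ are, to our knowledge, new.

## 6. Conclusion

For zero-initialized two-layer leaky ReLU networks under the exponential loss, arbitrarily fast convergence extends from the best iterate to both the averaged and the last iterate. When $\eta\ge\ln n$, averaging preserves the $O(\gamma^{-2})$ burn-in. For balanced networks, the last iterate has worst-case burn-in $\Theta(\gamma^{-1-1/\alpha})$.

Our upper bounds rely on the zero initialization, and we have not optimized the constants that depend on $\alpha$. Sharp bounds in fixed dimension, and for general initializations, are not addressed here.

## A. Omitted Proofs in Section 2

For either loss, (GD) with stepsizes (2) reads

$$
\mathbf w^{(j)}_{t+1}=\mathbf w_t^{(j)}+\eta\tau_j\sum_iq_i\,\sigma'\big(\mathbf x_i^\top\mathbf w_t^{(j)}\big)\mathbf z_i, \tag{5}
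$$

where

$$
q_i:=\tfrac1n(-\ell^{-1})'(\mathcal L(\mathbf w_t))\,\big|\ell'(y_if(\mathbf w_t;\mathbf x_i))\big| .
$$

For the exponential loss, $q$ is the probability vector proportional to $\exp(-y_if(\mathbf w_t;\mathbf x_i))$.

*Proof of Lemma 2.4.* By (5) and $\mathbf w_0=\mathbf 0$, neurons with the same sign $\tau_j$ coincide at all times. They also coincide in the averaged weights. Let $\mathbf w^\pm:=\frac1m\sum_{j:\tau_j=\pm1}\mathbf w^{(j)}$. Positive homogeneity gives

$$
f(\mathbf w;\mathbf x)=\sigma(\mathbf x^\top\mathbf w^+)-\sigma(\mathbf x^\top\mathbf w^-).
$$

Every difference quotient of $\sigma$ lies in $[\alpha,1]$, which proves part A.

For part B, define

$$
d_i:=\frac1m\sum_j\sigma'(\mathbf x_i^\top\mathbf w_t^{(j)})\in[\alpha,1],\qquad c_t:=\sum_iq_id_i,\qquad \mathbf g_t:=\sum_i\frac{q_id_i}{c_t}\mathbf z_i .
$$

Then (5) gives $\mathbf s_{t+1}=\mathbf s_t+c_t\mathbf g_t$.

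Put $\mu_i:=y_if(\mathbf w_t;\mathbf x_i)/\eta$ and $\mu_{\min}:=\min_i\mu_i$. The function $\psi(x):=\max\{x,x/\alpha\}$ is increasing and $(1/\alpha)$-Lipschitz. Part A gives $\langle\mathbf z_i,\mathbf s_t\rangle\le\psi(\mu_i)$ and $\mu_{\min}\le\sigma(M_t)$. Hence

$$
\langle\mathbf z_i,\mathbf s_t\rangle\le\psi(\sigma(M_t))+\frac{\mu_i-\mu_{\min}}\alpha=\frac{M_t^+}\alpha-\alpha M_t^-+\frac{\mu_i-\mu_{\min}}\alpha .
$$

Since $q_i\le e^{-\eta(\mu_i-\mu_{\min})}$, we have

$$
\sum_iq_i(\mu_i-\mu_{\min})\le\frac1\eta\sum_iq_i\ln\frac1{q_i}\le\Lambda .
$$

Averaging with the weights $q_id_i/c_t\le q_i/\alpha$ proves part B. □

*Proof of Theorem 2.3.* Fix a time $T$ above the threshold. Lemma 2.4B gives $\|\mathbf s_T\|\ge\alpha\gamma T$ and

$$
\|\mathbf s_{t+1}\|^2\le\|\mathbf s_t\|^2+2M_t^+/\alpha+2\epsilon+1 .
$$

Therefore

$$
\frac1T\sum_{t<T}M_t^+\ge\frac{\alpha^3\gamma^2T}2-\alpha\Big(\epsilon+\frac12\Big).
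$$

Next consider a maximal run $j+1,\dots,j+L$ of times below $T$ at which $M_t<0$. Since $M_0=0$, we have $j\ge0$ and $M_j\ge0$. At each time of the run, $\langle\mathbf g_t,\mathbf s_j\rangle\ge0$, and so

$$
\|\mathbf s_{t+1}-\mathbf s_j\|^2\le\|\mathbf s_t-\mathbf s_j\|^2-2\alpha^2M_t^-+2\epsilon+1 .
$$

As $\|\mathbf s_{j+1}-\mathbf s_j\|^2\le1\le L$, the sum of $M_t^-$ over the run is at most $(\epsilon+1)L/\alpha^2$. Summing over runs and combining the two bounds gives

$$
\frac1T\sum_{t<T}M_t\ge\frac{\alpha^3\gamma^2T}2-\frac{7\Lambda}{2\alpha^4}\ge\frac{\alpha^3\gamma^2T}4 .
$$

The left side is a lower bound on $\langle\mathbf z_i,\frac1T\sum_{t<T}\mathbf s_t\rangle$ for every $i$. Lemma 2.4A completes the proof. □

## B. Omitted Proofs for Theorems 3.1 and 4.2

Notation in this appendix is independent of the proofs above. Let

$$
\alpha_\pm:=\frac{1\pm\alpha}2,\qquad\kappa:=\frac1\alpha-1,\qquad\sigma_0:=\sigma'(0)\in(0,1].
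$$

We first design a trajectory and a dataset. We then check that greedy updates follow this trajectory, and finally that GD does so for large $\eta$.

### B.1. Pairs of samples

A *pair* with *signal* $\boldsymbol\xi$ and *gate* $\boldsymbol\zeta\in\mathbb R^2$ consists of the two samples $\mathbf x=(y\boldsymbol\xi,\boldsymbol\zeta)$ with labels $y=\pm1$. Our dataset is a union of pairs.

Suppose that $\mathbf w^{(j)}=\eta(\tau_j\mathbf s,\mathbf r)$ for all $j$. For a given pair, write $a:=\langle\boldsymbol\xi,\mathbf s\rangle$ and $b:=\langle\boldsymbol\zeta,\mathbf r\rangle$. Since the network is balanced, both samples satisfy

$$
yf(\mathbf w;\mathbf x)=\tfrac12\big[\sigma(\eta(b+a))-\sigma(\eta(b-a))\big].
$$

They therefore have equal weights in (5), and the update preserves the form of $\mathbf w$. A pair of total weight $q$ adds to $(\mathbf s,\mathbf r)$ the vector

$$
\frac q2\Big(\big[\sigma'(\eta(b+a))+\sigma'(\eta(b-a))\big]\boldsymbol\xi,\ \big[\sigma'(\eta(b+a))-\sigma'(\eta(b-a))\big]\boldsymbol\zeta\Big). \tag{6}
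$$

As $\eta\to\infty$, the ratio $yf/\eta$ converges uniformly on bounded sets to a function $\mu(a,b)$. We call this the *level* of the pair. For $a>0$, the level and the limit of (6) with $q=1$ are as follows.

| Region | Level $\mu(a,b)$ | Update of $(\mathbf s,\mathbf r)$ |
|---|---|---|
| low: $b<-a$ | $\alpha a$ | $(\alpha\boldsymbol\xi,\mathbf 0)$ |
| middle: $-a<b<a$ | $\alpha_+a+\alpha_-b$ | $(\alpha_+\boldsymbol\xi,\alpha_-\boldsymbol\zeta)$ |
| high: $b>a$ | $a$ | $(\boldsymbol\xi,\mathbf 0)$ |

In particular, for $a>0$ and all $b$,

$$
\mu(a,b)\ge\alpha a,\qquad\mu(a,b)\ge\min\{a,\ \alpha_+a+\alpha_-b\}. \tag{7}
$$

Also, $\mu(a,0)=\alpha_+a$ for every real $a$.

We choose three small parameters in order:

1. $P_*>0$, depending on $\alpha$.
2. $\gamma_0>0$, depending on $\alpha$ and $P_*$.
3. $\varepsilon\in(0,1-\alpha)$, depending on $\alpha,\sigma_0,\gamma$ and $T$.

Constants in $O(\cdot)$ and $\Theta(\cdot)$ below do not depend on these choices. Put $\lambda_i:=1-\varepsilon/(i+1)$, a strictly increasing sequence in $(\alpha,1)$. Let $\mathbf e_*,\mathbf e_0,\mathbf e_1,\dots$ be orthonormal vectors in the signal space. Only finitely many will be used.

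### B.2. The signal trajectory

**Warm-up.** Define

$$
M_0:=\gamma^2\big(\sigma_0+\alpha_+(T-1)\big)\in[1/4,\gamma^2T],\qquad\nu:=\sqrt{\frac{M_0}{\alpha_-(T-1)}}=\Theta(\gamma).
$$

For $1\le t\le t_0:=T$, let

$$
\mathbf s_t:=\gamma\big(\sigma_0+\alpha_+(t-1)\big)\mathbf e_*,\qquad\mathbf r_t:=\alpha_-(t-1)(\nu,0). \tag{8}
$$

**Invariants.** We construct times $t_i$ and vectors $\boldsymbol\pi_i,\boldsymbol\xi_i$. With $P_{-1}:=\gamma^2$, they will satisfy

$$
\begin{gathered}
\|\boldsymbol\pi_i\|^2=P_i,\qquad\|\boldsymbol\xi_i\|^2=P_{i-1}^{3/4},\qquad\langle\boldsymbol\xi_i,\boldsymbol\pi_i\rangle=-P_{i-1},\\
\langle\boldsymbol\pi_i,\mathbf s_{t_i}\rangle=M_i,\qquad\langle\boldsymbol\xi_i,\mathbf s_{t_i}\rangle=M_i/\alpha .
\end{gathered}\tag{9}
$$

For $i=0$, take

$$
\boldsymbol\xi_0:=\frac\gamma\alpha\mathbf e_*+h_0\mathbf e_0,\qquad\boldsymbol\pi_0:=\gamma\mathbf e_*-\beta_0\mathbf e_0,
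$$

where $h_0:=(\gamma^{3/2}-\gamma^2/\alpha^2)^{1/2}$ and $\beta_0:=p\gamma^2/h_0$. Then (9) holds, and $\gamma^2<P_0\le2\gamma^2<P_*$.

**One round.** If $P_i\ge P_*$ or $M_i\le\alpha/16$, stop and set $J:=i$. Otherwise abbreviate $P:=P_i$, $P_-:=P_{i-1}$ and $H:=P^{3/4}$, and set

$$
K_i:=\lceil P^{-5/8}\rceil,\qquad N_i:=\alpha K_i,\qquad\omega_i:=\alpha_+\lambda_i/\alpha,
$$

$$
\delta:=\frac{N_iH+(N_i-\omega_i)P/\alpha-\omega_iP_-}{\kappa M_i-\omega_i(P+P_-)}=\frac{N_iH}{\kappa M_i}\big(1+O(P^{1/4})\big). \tag{10}
$$

Since $N_iH=O(P^{1/8})$, we have $\delta=O(P^{1/8})$ and $0<\delta<1/2$. Define

$$
\boldsymbol\xi_{i+1}:=(1-\delta)\boldsymbol\xi_i+\delta\boldsymbol\pi_i+h_{i+1}\mathbf e_{i+1},\qquad\boldsymbol\pi_{i+1}:=\boldsymbol\pi_i-\beta_{i+1}\mathbf e_{i+1},
$$

where $h_{i+1},\beta_{i+1}>0$ are determined by

$$
\begin{aligned}
h_{i+1}^2&=H-\|(1-\delta)\boldsymbol\xi_i+\delta\boldsymbol\pi_i\|^2\ \ge\ 2\delta(1-\delta)H+(1-\delta)^2\big(P^{3/4}-P_-^{3/4}\big),\\
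h_{i+1}\beta_{i+1}&=2\delta P+(1-\delta)(P-P_-).
\end{aligned}\tag{11}
$$

The inequality uses (9) and $P\le H$.

Starting from $\mathbf s_{t_i}$, the trajectory takes one step $\omega_i\boldsymbol\pi_i$ and then $K_i$ steps $\alpha\boldsymbol\xi_{i+1}$. It arrives at time $t_{i+1}:=t_i+1+K_i$. Then (9) holds for $i+1$, with

$$
P_{i+1}=P_i+\beta_{i+1}^2,\qquad M_{i+1}=M_i-(N_i-\omega_i)P_i. \tag{12}
$$

Indeed, the first line of (9) follows from (11), and it gives the formula for $M_{i+1}$. The last identity in (9) reads

$$
(1-\delta)(M_i/\alpha-\omega_iP_-)+\delta(M_i+\omega_iP)+N_iH=M_{i+1}/\alpha,
$$

which is the definition of $\delta$.

**Termination.** For small $P_*$, we have $N_i\ge\max\{1,2\omega_i\}$ and $\alpha(N_i+\omega_i)\le N_i-\omega_i$. By (12), $M_i-M_{i+1}=O(P_i^{3/8})$, and

$$
M_i-M_{i+1}\ge\frac\alpha2\gamma^{3/4},\qquad M_i-M_{i+1}\ge\frac\alpha4\gamma^2(t_{i+1}-t_i). \tag{13}
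$$

So the recursion stops, with

$$
M_J\ge\alpha/32,\qquad J=O(M_0\gamma^{-3/4}),\qquad t_J=O(T).
$$

Since $h_i\le1$, equations (10) and (11) also give $\beta_0\ge\gamma^2$ and $\beta_{i+1}\ge2\delta P\ge\gamma^4/(\kappa M_0)$. These bounds do not involve $\varepsilon$. We may therefore require

$$
\varepsilon(M_0+1)<\min\{\alpha^2\gamma^2,\ \beta_0^2,\dots,\beta_J^2\}. \tag{14}
$$

The next lemma is the source of the exponent.

**Lemma B.1.** *Either $M_J\le\alpha/16$ or $M_J\le C\gamma^pT$.*

*Proof.* Apply the inequality $(x+x')^2/(y+y')\le x^2/y+x'^2/y'$ to (11). Concavity gives $P^{3/4}-P_-^{3/4}\ge\frac34P^{-1/4}(P-P_-)$, so

$$
\ln\frac{P_{i+1}}{P_i}\le\frac{\beta_{i+1}^2}P\le\frac{2\delta P}{(1-\delta)H}+\frac43P^{-3/4}(P-P_-).
$$

The right side is at most $1$ for small $P_*$. Hence $P_{i+1}\le2P_i$, and $P_J\le2P_*$.

By (10) and (12), the first term on the right is

$$
\big(1+O(P^{1/8})\big)\frac{2N_iP}{\kappa M_i}\le\big(1+O(P^{1/8})\big)\frac2\kappa\ln\frac{M_i}{M_{i+1}} .
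$$

The second term is at most $6(P^{1/4}-P_-^{1/4})$. Therefore

$$
\big(1-O(P_i^{1/8})\big)\ln\frac{P_{i+1}}{P_i}\le\frac2\kappa\ln\frac{M_i}{M_{i+1}}+6\big(P_i^{1/4}-P_{i-1}^{1/4}\big).
$$

Since $P_i^{1/8}\ln(P_{i+1}/P_i)\le8(P_{i+1}^{1/8}-P_i^{1/8})$, all error terms telescope. Summing over $i<J$ gives

$$
\ln\frac{P_J}{P_0}\le\frac2\kappa\ln\frac{M_0}{M_J}+O(1).
$$

If $M_J>\alpha/16$, then $P_J\ge P_*$. In that case

$$
M_J=O\big(M_0(2\gamma^2/P_*)^{\kappa/2}\big)\le C\gamma^{2+\kappa}T=C\gamma^pT.\qquad\square
$$

### B.3. The dataset

We use the following pairs.

| Pair | Signal | Gate |
|---|---|---|
| starter $\mathsf S$ | $\gamma\mathbf e_*$ | $(\nu,0)$ |
| clock $\mathsf C_i$, $0\le i<J$ | $\lambda_i\boldsymbol\pi_i/\alpha$ | $(u_i,\frac12)$ |
| last clock $\mathsf C_J$ | $\lambda_J\boldsymbol\pi_J/\alpha+\frac12\mathbf e_{J+1}$ | $(u_J,\frac12)$ |
| driver $\mathsf D_i$, $1\le i\le J$ | $\boldsymbol\xi_i$ | $(u_i',-\frac12)$ |
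| probe $\mathsf Q$ | $\boldsymbol\pi_J/\alpha-\frac12\mathbf e_{J+1}$ | $(0,0)$ |

To define $u_i$ and $u_i'$, let $\mathbf r^{(0)}:=\mathbf r_T=(M_0/\nu,0)$ and solve recursively

$$
\begin{gathered}
\big\langle(u_i,\tfrac12),\mathbf r^{(i)}\big\rangle=-\frac{\lambda_iM_i}\alpha+(\lambda_{i+1}-\lambda_i)M_i,\qquad
\big\langle(u_i',-\tfrac12),\mathbf r^{(i)}\big\rangle=-\frac{M_i}\alpha,\\
\mathbf r^{(i+1)}:=\mathbf r^{(i)}+\alpha_-(u_i,\tfrac12).
\end{gathered}\tag{15}
$$

The second coordinate of $\mathbf r^{(i)}$ is $O(J)$. As long as its first coordinate is at least $M_0/(2\nu)$, we have

$$
|u_i|,|u_i'|=O\big((M_0+J)\nu/M_0\big)=O(\gamma^{1/4}).
$$

The first coordinate then changes in total by $O(J\gamma^{1/4})=O(\gamma^{1/2}M_0/\nu)$. By induction, these bounds hold for all $i\le J$ when $\gamma$ is small. In particular, the inner product of any driver gate with any clock gate is at most $-1/5$.

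Every signal and every gate has squared norm at most $1/2$. Every signal has $\mathbf e_*$-coordinate at least $\gamma$, with strict inequality for the drivers. So Assumption 1.1 holds with $\mathbf w^*=(\mathbf e_*,\mathbf 0)$.

Let $I_0:=\{t_0\}$ and $I_i:=\{t_{i-1}+1,\dots,t_i\}$ for $1\le i\le J$. Set $\mathbf r_t:=\mathbf r^{(i)}$ for $t\in I_i$. The *scheduled* pair at time $t$ is

- $\mathsf S$, if $1\le t<T$;
- $\mathsf C_i$, if $t=t_i$;
- $\mathsf D_i$, if $t\in I_i\setminus\{t_i\}$.

### B.4. Greedy updates follow the schedule

**Lemma B.2.** *For each $1\le t\le t_J$, the scheduled pair has a positive level at $(\mathbf s_t,\mathbf r_t)$, strictly below the level of every other pair. It lies in the open low or middle region. For $t<t_J$, its limiting update leads to $(\mathbf s_{t+1},\mathbf r_{t+1})$.*

*Proof.* Let $E_i:=\operatorname{span}\{\mathbf e_*,\mathbf e_0,\dots,\mathbf e_i\}$. Then $\mathbf s_t\in E_i$ for $t\le t_i$. For $l\ge i$, the projection of $\boldsymbol\pi_l$ onto $E_i$ is $\boldsymbol\pi_i$. The projection of $\boldsymbol\xi_l$ is a convex combination of $\boldsymbol\xi_i$ and $\boldsymbol\pi_i$. By (9), for $l\ge i$,

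$$
\begin{aligned}
\langle\boldsymbol\pi_i,\boldsymbol\pi_l\rangle&=P_i,&\quad\langle\boldsymbol\pi_i,\boldsymbol\xi_l\rangle&\in[-P_{i-1},P_i],\\
\langle\boldsymbol\xi_i,\boldsymbol\pi_l\rangle&=-P_{i-1},&\langle\boldsymbol\xi_i,\boldsymbol\xi_l\rangle&\in[-P_{i-1},P_{i-1}^{3/4}].
\end{aligned}\tag{16}
$$

We treat the warm-up last, so fix $t\in I_i$. Then $\mathbf s_t=\mathbf s_{t_i}-\alpha(t_i-t)\boldsymbol\xi_i$, and $\alpha(t_i-t)\|\boldsymbol\xi_i\|^2=O(P_*^{1/8})\le\kappa M_i$. Consequently,

$$
\langle\boldsymbol\pi_i,\mathbf s_t\rangle\ge M_i,\qquad\langle\boldsymbol\xi_i,\mathbf s_t\rangle\ge M_i. \tag{17}
$$

*The scheduled pair.* If $t<t_i$, the driver $\mathsf D_i$ has $0<a<M_i/\alpha=-b$. It lies in the low region, and its level is at most $M_i-\alpha^2\gamma^2$.

If $t=t_i$, the clock $\mathsf C_i$ has $a=\lambda_iM_i/\alpha$ and $a+b=(\lambda_{i+1}-\lambda_i)M_i\in(0,2a)$. It lies in the middle region, and its level is

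$$
\alpha a+\alpha_-(a+b)<\lambda_{i+1}M_i .
$$

In both cases the level lies in $(0,M_i)$. For $t<t_J$, the update agrees with the trajectory.

*Unused clocks and the probe.* By (7) and (17), the clock $\mathsf C_j$ with $j\ge i$ has level at least $\lambda_jM_i$. By (14), this exceeds $M_i-\alpha^2\gamma^2$, which handles $t<t_i$. For $j>i$ it is at least $\lambda_{i+1}M_i$, which handles $t=t_i$. Likewise, the probe has level at least $M_i$.

It remains to show that each of the other pairs has level at least $M_i$.

*Used clocks.* Let $j<i$. By (16), (12) and the monotonicity of $(P_l)$,

$$
\langle\boldsymbol\pi_j,\mathbf s_t\rangle\ge M_j+\sum_{l=j}^{i-1}(\omega_lP_j-N_lP_{j-1})\ge M_j-\sum_{l=j}^{i-1}(N_l-\omega_l)P_j+\beta_j^2\ge M_i+\beta_j^2 .
$$

So $\mathsf C_j$ has level at least $\lambda_j(M_i+\beta_j^2)$, which is at least $M_i$ by (14).

*Used drivers.* At time $t_i$, the level of $\mathsf D_i$ equals $M_i$. For $j<i$, the level of $\mathsf D_j$ is at least

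$$
\alpha\langle\boldsymbol\xi_j,\mathbf s_t\rangle\ge M_j-\sum_{l=j}^{i-1}\alpha(N_l+\omega_l)P_{j-1}\ge M_j-\sum_{l=j}^{i-1}(N_l-\omega_l)P_l=M_i .
$$

*Unused drivers.* Let $j>i$. By (17) and the projection property, $\mathsf D_j$ has $a\ge M_i$ at time $t$. At time $t_j$, it has $\alpha_+a+\alpha_-b=M_j$.

Going back from $t_j$ to $t$ undoes $j-i$ clock steps, which increases $b$ by at least $\alpha_-(j-i)/5$. By (16), each round up to $t_j$ changes $a$ by $O(P_*^{1/8})$. Also, $M_i-M_j=O(P_*^{3/8})(j-i)$. Hence at time $t$,

$$
\alpha_+a+\alpha_-b\ge M_i+(j-i)\Big(\frac{\alpha_-^2}5-O(P_*^{1/8})\Big)\ge M_i. \tag{18}
$$

By (7), the level is at least $M_i$.

*The starter.* At time $T$ it has $a=b=M_0$. Afterwards $a$ increases, because every step has a positive $\mathbf e_*$-coordinate. Each clock step changes $b$ by $O(\gamma)$. By (7), the level is at least $M_0-O(\gamma)i$. By (13), this is at least $M_i$ for small $\gamma$.

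*The warm-up.* Finally, let $1\le t<T$. By (8), we can write $\mathbf s_t=\theta_t\mathbf s_T$ and $\mathbf r_t=\theta_t\phi_t\mathbf r_T$, where $\theta_t>0$ and $0\le\phi_t\le\phi_{T-1}<1$. The last inequality uses $\sigma_0>0$.

The starter lies in the middle region and has level $\theta_t(\alpha_++\alpha_-\phi_t)M_0$. Its update agrees with (8).

The clocks and the probe have level at least $(1-\varepsilon)\theta_tM_0$. This is strictly larger, once we also require $\varepsilon<\alpha_-(1-\phi_{T-1})$.

For a driver, let $(a,b)$ be its values at time $T$. Then $a>M_0$, and (18) gives

$$
\alpha_+a+\alpha_-\phi_tb=(1-\phi_t)\alpha_+a+\phi_t(\alpha_+a+\alpha_-b)>(\alpha_++\alpha_-\phi_t)M_0 .
$$

By (7), its level at time $t$ is also strictly larger than that of the starter. □

At time $t_J$, the last clock adds $\omega_J\boldsymbol\pi_J+\frac{\alpha_+}2\mathbf e_{J+1}$ to $\mathbf s$. For small $P_*$, the level of the probe at time $t_J+1$ is therefore

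$$
\alpha_+\Big(\frac{M_J+\omega_JP_J}\alpha-\frac{\alpha_+}4\Big)\le\alpha_+\Big(\frac{M_J}\alpha-\frac3{32}\Big). \tag{19}
$$

### B.5. From greedy updates to GD

*Proof of Theorems 3.1 and 4.2.* Include $R$ copies of the starter and one copy of every other pair. At $\mathbf w_0=\mathbf 0$ the network vanishes, so $q_i=1/n$ under both losses. By (6), the first step gives $(\mathbf s,\mathbf r)=(\mathbf s_1+\mathbf d,\mathbf 0)$. Here $\mathbf d$ does not depend on $\eta$, and $\mathbf d\to\mathbf 0$ as $R\to\infty$.

The conditions on levels and regions in Lemma B.2 are finitely many strict inequalities. Fix $R$ so large that they also hold along the shifted trajectory $(\mathbf s_t+\mathbf d,\mathbf r_t)$. We also take $R$ large enough that the shift changes the level in (19) by at most $1/100$. This fixes the dataset.

We claim that, as $\eta\to\infty$, the rescaled GD iterate at time $t$ converges to the shifted trajectory for each $1\le t\le t_J+1$. The claim holds at $t=1$. Suppose it holds at some $t\le t_J$.

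All levels are positive, so all margins tend to $+\infty$. Under either loss, $q_i$ is then $1+o(1)$ times the probability weight proportional to $e^{-y_if(\mathbf w_t;\mathbf x_i)}$. The scheduled pair has the strictly smallest level. Hence its total weight, including copies, tends to $1$, and all other weights tend to $0$.

The scheduled pair lies in an open region, and $\sigma'$ is bounded. By (6), the GD step therefore converges to the scheduled update. This proves the claim by induction.

Now take $t:=t_J+1\in[T,CT]$.

- Part A holds because all levels are positive at times $1,\dots,t_J$.
- By Lemma B.1 and (19), the limiting level of the probe at time $t$ is at most $C\gamma^pT$. The risk is at least $1/n$ times the loss of one probe sample, and $n$ is fixed. Part B follows after enlarging $C$.
- If $T\le c\gamma^{-p}$ for a small enough $c$, then Lemma B.1 gives $M_J\le\alpha/16$. By (19), the limiting level of the probe is at most $-1/64+1/100<0$. Its margin thus tends to $-\infty$, which proves part C. □
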